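# Time Irreversibility Sets the Minimax Cost of Long Effect Trajectories under Markov Network Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating a policy applied to a network for $L$ steps usually requires a correct summary of interference, or importance weights whose variance is exponential in $L$. We show that the worst-case cost is set by the failure of time reversibility. We assume independent trajectories, recorded propensities, a time-homogeneous Markov network whose state may be hidden, and an initial law whose density against a reference law has $L^2$ norm at most 2. The graph, exposure map, and mixing time are unrestricted. Consider a regime that multiplies treatment odds by a fixed $\Lambda>1$, and let $\eta\in[0,1]$ bound the statewise asymmetry between forward and reversed transitions under the natural and target dynamics. For an outcome measured at step $L$ and small $\epsilon$, the minimax number of trajectories needed for root mean squared error $\epsilon$ satisfies

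$$\log R^\star\asymp k_\star\log(e+L/k_\star),\qquad k_\star=\eta^2L+\log(1/\epsilon),$$

with constants depending only on $\Lambda$. At fixed small accuracy, the cost is therefore polynomial in $L$ exactly when $\eta^2L$ stays bounded. In that case the exponent of $L$ is asymptotic to $\log(1/\epsilon)/\log\frac{\Lambda+1}{\Lambda-1}$ as $\epsilon\to0$. The optimal estimator truncates a Taylor series of the importance weight.

## 1 Introduction

Repeated treatments spread through a network, and the resulting outcomes influence later treatments. Anonymous (2027) estimates the resulting direct, peer, total, and interaction effect trajectories under *partial regimes*, which change a few peers' assignments and leave the others to their natural law. That analysis keeps the horizon fixed. It assumes that a learned exposure and history representation is sufficient, and its augmented estimator multiplies assignment ratios over the entire policy window.

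Long windows make both ingredients costly. With feedback, the relevant history can spread over the whole network. Without a sufficient summary one is left with weighting, and in a randomized design the second moment of the weight is exponential in the window length. Is that exponential cost intrinsic when the interference is unknown and nothing is assumed about mixing?

It is intrinsic only for dynamics that are far from reversible. We connect the natural law to the target by a curve of regimes and allow the curve's parameter to be complex. If the natural and target dynamics satisfy detailed balance, the policy value is bounded on every compact subset of the unit disc, uniformly in the horizon and the network. A few Taylor coefficients then determine the value, and each has polynomial variance. Irreversibility increases the required number of coefficients by order $\eta^2L$.

Under the Markov and overlap conditions of Section 3, the paper makes three contributions:

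- We bound the complex continuation of the policy value in terms of $\eta^2L$, with no other dependence on the horizon and none on the graph, state dimension, or mixing time (Theorem 4.1).
- We give an estimator that uses only the actionable treatments, their propensities, and the focal outcome. For reversible dynamics it needs polynomially many trajectories at fixed accuracy (Theorem 4.2). This covers logit-response networks with self-selected treatments.
- For odds-multiplying regimes and an outcome measured at the target time, we determine the logarithm of the minimax sample size up to constants, for all $L$ and $\eta$ and all small $\epsilon$ (Theorem 5.1). We also find the sharp small-$\epsilon$ exponent in the polynomial range (Theorem 5.2). The lower bounds hold even when the full Markov state is recorded.

## 2 Related Work

**Long-horizon causal estimation.** G-methods and augmented estimators identify sequential effects (Robins, 1986; Bang & Robins, 2005). Incremental interventions multiply treatment odds (Kennedy, 2019) and reduce, but do not remove, the growth of variance with the horizon (Kim et al., 2021). Polynomial guarantees are available with models for state density ratios (Kallus & Uehara, 2020; van der Laan & Kallus, 2026), or with observations that reveal the hidden state (Uehara et al., 2023). State coverage and a correct value class do not suffice (Foster et al., 2022; Jia et al., 2024). The closest minimax result is that of Hu & Wager (2023), who allow arbitrary hidden states under mixing. Their sample size at fixed accuracy is exponential in the mixing time. We use no state model, revealing condition, or mixing condition, and we measure irreversibility instead.

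**Expansions and reciprocal interference.** Taylor expansions of policy values appear in Tang et al. (2020) and Farias et al. (2022), where convergence is tied to the discount factor or mixing time. Low-order weights for static networks appear in Cortez-Rodriguez et al. (2023) and Loomba & Eckles (2026). Truncating a weight is thus a known device. What is new here is a convergence radius that does not shrink with the horizon, together with matching lower bounds. Reversible dynamics underlie logit response (Blume, 1993) and chain-graph models of equilibrium effects (Lauritzen & Richardson, 2002; Tchetgen Tchetgen et al., 2021). Our target is the finite-horizon effect.

**Analytic tools.** The upper bound adapts holomorphic families of sectorial forms (Kato, 1966). Golden & Papanicolaou (1983) use a related continuation for effective conductivity. Absorbing a first-order perturbation into the energy follows Davies (1987), and the passage from resolvents to powers follows El-Fallah & Ransford (2002). The lower bounds use bounded analytic functions with high-order zeros, in the spirit of Polyanskiy et al. (2017). Their last step hides states behind random labels, as Foster et al. (2022) do. Appendix B proves every estimate of this kind that we use.

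## 3 Problem Setup

### 3.1 Network States and Recorded Histories

The state $U_s$ collects the outcomes, covariates, and latent traits of all units, and lies in a standard Borel space. The treatment vector $Z_s$ lies in a finite set.

**Assumption 1 (Markov network).** The initial state has law $\mu_0$. Given the past, $Z_s\sim p(\cdot\mid U_s)$ and then $U_{s+1}\sim K_{Z_s}(U_s,\cdot)$, for $s=0,\dots,L-1$. Given $(U_{0:L},Z_{0:L-1})$, the focal outcome $Y$ has mean $y(U_L)$ and second moment at most 1. A regime replaces $p$ and changes nothing else.

We observe $R$ independent trajectories. The kernels $K_z$, the function $y$, and the law $\mu_0$ are unknown. The state need not be observed.

### 3.2 Tilted Regimes and Effect Trajectories

A bounded function $w\ge0$ defines the regime

$$g(z\mid u)=\frac{p(z\mid u)\,w(u,z)}{\bar w(u)},\qquad \bar w(u)=\sum_z p(z\mid u)\,w(u,z).$$

The target is $\Psi^g_L=\mathbb E^g[Y]$. If $w$ depends on $z$ only through the actionable coordinates, the other assignments keep their natural conditional law, so $g$ is a partial regime. Odds multipliers, sustained treatments, and fixed stochastic policies all have this form. For the last, take $w=g/p$.

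Direct, peer, total, and interaction effects are contrasts of at most four such values. An intervention on own treatment at the final step is absorbed into $Y$ by one bounded assignment ratio and a rescaling. We therefore study a single value.

Fix a reference probability measure $\mu$, which need not be stationary or known. Let $(U,Z,U')$ be one natural transition with $U\sim\mu$.

**Assumption 2 (Overlap).** We have $\|d\mu_0/d\mu\|_{L^2(\mu)}\le B$. There are known constants $0<w_-<w_+$ such that $\mathbb E[w(U,Z)\mid U,U']\in[w_-,w_+]$ almost surely and $\bar w(u)\in[w_-,w_+]$ for every $u$.

The conditions on $w$ are automatic if $w$ itself takes values in $[w_-,w_+]$. Put

$$\Lambda=\frac{w_+}{w_-},\qquad \rho=\frac{\Lambda-1}{\Lambda+1},\qquad h=\frac{2w-w_+-w_-}{w_+-w_-},\qquad \bar h(u)=\sum_z p(z\mid u)h(u,z).$$

Then $1+\rho h$ is proportional to $w$, and $|\bar h|\le1$. Let $H\ge1$ bound $|h|$. When $w\in[w_-,w_+]$, we take $H=1$.

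Each trajectory records $Y$, $h_s=h(U_s,Z_s)$, and $\bar h_s=\bar h(U_s)$. These are available when $w$ and the actionable propensities are known functions of the observed history.

### 3.3 Irreversibility

Let $Q$ be the law of $(U,U')$. Define the signed measure $Q^h=\chi Q$, where $\chi=\mathbb E[h(U,Z)\mid U,U']\in[-1,1]$. Write $\top$ for exchanging $U$ and $U'$, and set

$$\bar Q=\frac{Q+Q^\top}{2},\qquad a_0=\frac{d(Q-Q^\top)/2}{d\bar Q},\qquad a_1=\frac{d(Q^h-(Q^h)^\top)/2}{d\bar Q}.$$

The system has **irreversibility at most $\eta$** if

$$\mathbb E_{\bar Q}[a_0^2\mid U]\le\eta^2\quad\text{and}\quad\mathbb E_{\bar Q}[a_1^2\mid U]\le\eta^2\qquad\text{almost surely}.\tag{1}$$

Condition (1) always holds with $\eta=1$. It holds with $\eta=0$ exactly when the natural chain satisfies detailed balance for $\mu$ and the target chain satisfies it for $\bar w\mu$. In general $\eta^2$ is a statewise $\chi^2$ analogue of the entropy production rate (Schnakenberg, 1976; see Lemma B.1). Thus $\eta^2L$ measures irreversibility accumulated over the window.

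### 3.4 Identification

For complex $b$ with $|b|<1$, define

$$W(b)=\prod_{s=0}^{L-1}\frac{1+bh_s}{1+b\bar h_s}=\sum_{j\ge0}W_jb^j,\qquad \Psi_L(b)=\mathbb E[YW(b)].\tag{2}$$

**Proposition 3.1 (Identification along a curve of regimes).** *Under Assumptions 1–2, $\Psi_L$ is holomorphic on the unit disc, its Taylor coefficients are $\mathbb E[YW_j]$, and $\Psi^g_L=\Psi_L(\rho)$.*

## 4 Methodology

### 4.1 Continuing the Policy Value

For $b\neq0$, the second moment of $W(b)$ can be exponential in $L$. The expectation in (2) is far smaller.

**Theorem 4.1 (Uniform continuation).** *Suppose Assumptions 1–2 and (1) hold. If $0<r<1$ and $10\eta\le1-r$, then*

$$\sup_{|b|\le r}|\Psi_L(b)|\le M_r:=\frac{3000\,B}{(1-r)^2}\exp\left\{\frac{100\,\eta^2L}{(1-r)^2}\right\}.\tag{3}$$

When $\eta=0$, the horizon disappears from the bound. The proof splits a transition into parts that are even and odd under time reversal. The even part controls the resolvent of the complex transition operator. The odd part shifts the spectral radius by only $O(\eta^2)$.

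### 4.2 Truncated Weights

Let $\mathbb P_R$ denote the average over trajectories. For an integer $k\ge1$, define

$$\widehat\Psi_k=\mathbb P_R\Big[Y\sum_{j=0}^k\rho^jW_j\Big].\tag{4}$$

The coefficients take $O(kL)$ operations per trajectory. Start from $(1,0,\dots,0)$. At step $s$, update in increasing order of $j\ge1$ by

$$W_j^{\rm new}=W_j+h_sW_{j-1}-\bar h_sW_{j-1}^{\rm new}.$$

No graph, exposure map, or continuation value is fitted.

### 4.3 Estimator Guarantees

**Theorem 4.2 (Risk of truncated weighting).** *Suppose Assumptions 1–2 and (1) hold, $\rho<r<1$, and $10\eta\le1-r$. Put $V_k=\frac43\{4e(1+H^2L/k)\}^k$. Then*

$$\big\|\widehat\Psi_k-\Psi^g_L\big\|_2\le M_r\frac{(\rho/r)^{k+1}}{1-\rho/r}+\sqrt{\frac{V_k}{R}}.\tag{5}$$

*Suppose further that each $\bar h_s$ is replaced by an estimate in $[-1,1]$ whose error is at most a fixed number $\gamma$. However the estimates were fitted, the bound increases by at most $(e^{\gamma\sqrt{kL}}-1)\sqrt{V_k}$.*

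Take $r=\sqrt\rho$, which requires $10\eta\le1-\sqrt\rho$. Bias $\epsilon/2$ is then achieved with $k$ of order $1+\eta^2L+\log(B/\epsilon)$, with a constant depending on $\rho$. If $\eta^2L$ and $B$ are bounded, $k$ does not depend on $L$ and $R=O(L^k)$ suffices. A propensity error of order $R^{-1/2}$ costs one more power of $L$. The bound increases with $L$, so the same $k$ and $R$ serve every earlier point of the effect trajectory.

For comparison, take a fair binary treatment with odds multiplier $\Lambda$. The full weight has second moment $(1+\rho^2)^L$. If $Y$ has conditional variance at least $v$, the augmented score has variance at least $v(1+\rho^2)^L$, even with true nuisances and $\eta=0$.

## 5 Minimax Evaluation

### 5.1 Evaluation Setup

Fix $\Lambda>1$. Let $\mathcal P(L,\eta)$ contain all systems satisfying Assumptions 1–2 and (1) with

- a binary treatment,
- $w(u,0)=w_-=1$ and $w(u,1)=w_+=\Lambda$, and
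- $B\le2$.

Let $R^\star(L,\eta,\epsilon)$ be the least $R$ for which some estimator of $\Psi^g_L$ has root mean squared error at most $\epsilon$ throughout this class.

The data are the treatments, their propensities, and $Y$. Both theorems below also hold if all states $U_{0:L}$ are recorded, with states coded in $\mathbb R^2$.

### 5.2 Sample Complexity across Horizons

**Theorem 5.1 (Minimax law).** *There are $c,C,\epsilon_0>0$, depending only on $\Lambda$, with the following property. For all $L\ge1$, $\eta\in[0,1]$, and $\epsilon\le\epsilon_0$,*

$$c\,k_\star\log\Big(e+\frac L{k_\star}\Big)\le\log R^\star(L,\eta,\epsilon)\le C\,k_\star\log\Big(e+\frac L{k_\star}\Big),\qquad k_\star=\eta^2L+\log\frac1\epsilon.$$

*In particular, for fixed $\epsilon\le\epsilon_0$, the sequence $R^\star(L,\eta_L,\epsilon)$ is polynomially bounded in $L$ if and only if $\eta_L^2L$ is bounded.*

At fixed accuracy, the law interpolates between polynomial and exponential cost:

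| Irreversibility | $\log R^\star$ |
|---|---|
| $\eta=O(L^{-1/2})$ | $\Theta(\log L)$ |
| $\eta=L^{-\alpha}$, $0<\alpha<1/2$ | $\Theta(L^{1-2\alpha}\log L)$ |
| $\eta>0$ fixed | $\Theta(L)$ |

### 5.3 The Exponent in the Polynomial Range

**Theorem 5.2 (Sharp exponent).** *Fix $\Lambda>1$ and $\Sigma\ge0$. Let $\underline\gamma(\epsilon)$ and $\overline\gamma(\epsilon)$ be the lower and upper limits of $\log R^\star(L,\sqrt{\Sigma/L},\epsilon)/\log L$ as $L\to\infty$. Both are finite, and as $\epsilon\to0$,*

$$\underline\gamma(\epsilon)\sim\overline\gamma(\epsilon)\sim\frac{\log(1/\epsilon)}{\log\frac{\Lambda+1}{\Lambda-1}}.$$

Thus no estimator improves the leading exponent attained by (4).

### 5.4 Network Examples

**Logit response with self-selected treatments.** Let the state space be finite, and let $\Phi(u,z)$ be any potential, on any graph and with interactions of any order. Suppose $p(z\mid u)\propto e^{\Phi(u,z)}$ and each $K_z$ is reversible for $e^{\Phi(\cdot,z)}$. For example, $K_z$ may consist of any fixed number of logit revisions by randomly chosen units. Take $\mu(u)\propto\sum_ze^{\Phi(u,z)}$. Then

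$$\mu(u)\,p(z\mid u)\,K_z(u,u')\propto e^{\Phi(u,z)}K_z(u,u')$$

is symmetric in $(u,u')$. Hence $\eta=0$ for every $w$ depending only on $z$, and $B=1$ when the system starts in equilibrium.

Suppose in addition that treatments are conditionally independent given the state. Two kinds of partial regime are covered.

- Multiplying the odds of $d$ peers by $\delta>1$ gives $\Lambda=\delta^d$.
- Holding the peers at a fixed assignment gives $w_-=q/c_0$, $w_+=1$, and $H=1/\rho$. Here $q<1$ is a lower bound on the propensity of that assignment, and $c_0$ bounds the factor by which these peers' treatments can change a transition probability. Bayes' rule verifies Assumption 2.

With these constants fixed and the peers' propensities recorded, Theorem 4.2 gives polynomial cost in $L$. The bound is uniform in network size and interaction strength, so it includes metastable networks.

**Randomized treatments.** Let $p$ not depend on the state, and let $w=w(z)\in[w_-,w_+]$. This includes every fixed stochastic policy with the same support as $p$. Suppose $K_z$ is reversible for a measure $\mu_z$ with $|\log d\mu_z/d\mu|\le\beta$. Then $\eta\le\beta$ by Lemma B.1.

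Treatments that change contact rates while preserving the equilibrium have $\beta=0$. Treatments that shift the equilibrium have polynomial cost when $\beta=O(L^{-1/2})$, although $\beta L$ may diverge. In both statements $B$ is held bounded.

## 6 Conclusion

For Markov networks with unknown interference, accumulated irreversibility $\eta^2L$ determines the worst-case cost of evaluating a long odds-multiplying regime. Truncated weights attain the minimax law, and full weights suffice once $\eta$ is bounded away from zero.

The results have four limitations. They require time-homogeneous dynamics, independent trajectories, and known or accurately estimated propensities. The parameter $\eta$ is a worst-state quantity for the whole network, and choosing $k$ requires upper bounds on $\eta$ and $B$. The lower bounds measure the focal outcome once, so they leave open what repeated measurements of the same outcome can add. Finally, the exponent is large when $\Lambda$ is large, and we make no empirical claims.

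## A Notation

**Measures.** $\mu$ is the reference law, and $\bar\mu$ is the common marginal of $\bar Q$. Unmarked expectations use the natural law, and $\mathbb E^g$ uses the target regime. A star denotes complex conjugation.

**Binary treatments.** In the lower bounds, $S=\sum_{s<L}Z_s$. For $S\sim\mathrm{Bin}(L,p)$, integrating Hoeffding's bound $\Pr(|S-pL|>t)\le2e^{-2t^2/L}$ gives

$$\mathbb E(S-pL)^{2k}\le2\,k!\,(L/2)^k\le2(kL/2)^k.\tag{6}$$

## B Identification and Estimation Theory

### B.1 Identification

*Proof of Proposition 3.1.* Define

$$P_bf(u)=\frac{\sum_zp(z\mid u)\{1+bh(u,z)\}K_zf(u)}{1+b\bar h(u)}.$$

Conditioning backward from time $L$ gives

$$\Psi_L(b)=\int P_b^Ly\,d\mu_0.\tag{7}$$

Since $|\bar h|\le1$ and $h$ is bounded, $W$ is holomorphic on the unit disc and has a deterministic bound on each smaller disc. Expectation therefore commutes with taking Taylor coefficients. Since $1+\rho h\propto w$, the operator $P_\rho$ is the transition operator under $g$. ∎

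### B.2 Uniform continuation

*Proof of Theorem 4.1.* Fix $|b|\le r$. Put $\tau=1-r$ and $\nu=100\eta^2/\tau^2$. The hypothesis gives $\nu\le1$ and $\eta\le0.1$. Work in complex $L^2(\bar\mu)$.

**Step 1: the form.** Since $Q=(1+a_0)\bar Q$,

$$\theta:=d\mu/d\bar\mu=1+\mathbb E_{\bar Q}[a_0\mid U]\in[0.9,1.1].$$

The second marginal of $Q$ is at most $2\bar\mu$, so $P_b$ respects $\bar\mu$-null sets. Let $Q_b=Q+bQ^h$ and $m_b=\theta(1+b\bar h)$. Then $0.9\tau\le|m_b|\le2.2$, and

$$\int v(u)^*f(u')\,dQ_b=\langle v,m_bP_bf\rangle.$$

Because $|Q_b|\le4\bar Q$, the operator $P_b$ is bounded.

Take $|\zeta|>1+\nu$ and $\|f\|=1$. Define

$$T=\langle f,m_b(\zeta-P_b)f\rangle=\int f(u)^*\{\zeta f(u)-f(u')\}\,dQ_b.$$

Put $f_\pm=\{f(u)\pm f(u')\}/2$. The integrand equals

$$\underbrace{(\zeta-1)|f_+|^2+(\zeta+1)|f_-|^2}_{\text{even under reversal}}+\underbrace{(\zeta+1)f_+^*f_-+(\zeta-1)f_-^*f_+}_{\text{odd under reversal}}.$$

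Write $T=T_{\rm even}+T_{\rm odd}$ accordingly. Let

$$E_\pm=\int|f_\pm|^2dQ=\int|f_\pm|^2d\bar Q,\qquad m=\min(E_+,E_-).$$

Then $E_++E_-=1$. Let $\Delta$ and $\Gamma$ be the smaller and larger of $|\zeta-1|$ and $|\zeta+1|$.

**Step 2: the even part.** Put $\alpha_1=(\zeta-1)E_+$ and $\alpha_2=(\zeta+1)E_-$. Since $|\chi|\le1$, there are $x_1,x_2\in[-1,1]$ with

$$T_{\rm even}=\alpha_1+\alpha_2+b(x_1\alpha_1+x_2\alpha_2).$$

We have $\operatorname{Re}(\alpha_1\alpha_2^*)=(|\zeta|^2-1)E_+E_-\ge0$. By convexity,

$$|x_1\alpha_1+x_2\alpha_2|\le\max_\pm|\alpha_1\pm\alpha_2|=|\alpha_1+\alpha_2|.$$

The same sign condition gives $|\alpha_1+\alpha_2|\ge(|\alpha_1|+|\alpha_2|)/\sqrt2$. Also $|\alpha_1|+|\alpha_2|\ge\Delta(1-m)+\Gamma m$ and $m\le1/2$. Hence

$$|T_{\rm even}|\ge\frac\tau{\sqrt2}\Big(\frac\Delta2+\Gamma m\Big).\tag{8}$$

**Step 3: the odd part.** An odd function has the same integral against $Q_b$ as against $(a_0+ba_1)\bar Q$. Each $a_j^2$ is even, so (1) gives

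$$\int(|f_+|^2+|f_-|^2)a_j^2\,d\bar Q=\int|f(u)|^2a_j^2\,d\bar Q\le\eta^2.$$

Apply Cauchy–Schwarz, pairing $a_j$ with whichever of $f_\pm$ has the larger norm. This gives $\int|f_+f_-a_j|\,d\bar Q\le\eta\sqrt m$. Therefore

$$|T_{\rm odd}|\le4\Gamma\eta\sqrt m\le\frac\tau{\sqrt2}\Gamma m+\frac{4\sqrt2\,\Gamma\eta^2}{\tau}.$$

Now $\Gamma\le\Delta+2$ and $\nu\le\min(1,\Delta)$, so $\Gamma\nu\le3\Delta$. The last term equals $\sqrt2\,\tau\Gamma\nu/25$, which is at most $\tau\Delta/(4\sqrt2)$. Combining with (8),

$$|T|\ge\frac{\tau\Delta}{4\sqrt2}.$$

Both $m_b(\zeta-P_b)$ and its adjoint are thus bounded below by this constant. The operator is invertible, and

$$\|(\zeta-P_b)^{-1}\|\le\frac{13}{\tau\Delta}\qquad(|\zeta|>1+\nu).\tag{9}$$

**Step 4: powers.** Let $\kappa=1+\nu+1/(L+1)$. By (9), the circle $|\zeta|=\kappa$ encloses the spectrum of $P_b$. Hence

$$(L+1)P_b^L=\frac1{2\pi i}\oint_{|\zeta|=\kappa}\zeta^{L+1}(\zeta-P_b)^{-2}\,d\zeta.$$

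We have $\Delta^{-2}\le|\zeta-1|^{-2}+|\zeta+1|^{-2}$. Each term on the right averages to $1/(\kappa^2-1)$ over the circle, and $\kappa^2-1\ge\kappa/(L+1)$. It follows that

$$\|P_b^L\|\le\frac{338\,\kappa^{L+2}}{\tau^2(L+1)(\kappa^2-1)}\le\frac{338\,\kappa^{L+1}}{\tau^2}\le\frac{338\,e^2}{\tau^2}e^{\nu L}.$$

Finally $|y|\le1$, so (7) and Cauchy–Schwarz give $|\Psi_L(b)|\le B\sqrt{1.1}\,\|P_b^L\|\le M_r$. ∎

### B.3 Risk of truncated weighting

*Proof of Theorem 4.2.* Cauchy's estimate and Theorem 4.1 give $|\mathbb E[YW_j]|\le M_rr^{-j}$. Summing $\rho^j$ times this bound over $j>k$ gives the bias term in (5).

For the variance, put $t^2=k/\{4(H^2L+k)\}$, so that $t\le1/2$. The $s$th factor of $W(b)$ is

$$1+\frac{b(h_s-\bar h_s)}{1+b\bar h_s}.$$

Given the past, $h_s-\bar h_s$ has mean zero and variance at most $H^2$. Thus, for $|b|=t$,

$$\mathbb E|W(b)|^2\le(1+4H^2t^2)^L\le e^k.$$

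For any power series $A(b)=\sum A_jb^j$ converging on the unit disc, Cauchy–Schwarz and Parseval give

$$\Big|\sum_{j\le k}\rho^jA_j\Big|^2\le\frac43t^{-2k}\cdot\frac1{2\pi}\int_0^{2\pi}|A(te^{i\vartheta})|^2\,d\vartheta.\tag{10}$$

Take $A=W$ and use the conditional second-moment bound on $Y$. Each summand of (4) has second moment at most $\frac43t^{-2k}e^k=V_k$. This proves (5).

Let $\widetilde W$ use estimates $\tilde h_s$ in place of $\bar h_s$. On $|b|=t$, each ratio $(1+b\bar h_s)/(1+b\tilde h_s)$ is within $2t\gamma$ of 1. Since $2tL\le\sqrt{kL}$, we have the pathwise bound

$$|\widetilde W(b)-W(b)|\le(e^{\gamma\sqrt{kL}}-1)|W(b)|.$$

Apply (10) to $\widetilde W-W$, and then Minkowski's inequality to the average over trajectories. ∎

### B.4 Checking irreversibility

**Lemma B.1.** *Suppose $h$ depends only on $z$. Let $J$ and $J^\top$ be the laws of $(U,Z,U')$ and $(U',Z,U)$. Let $\tilde a$ be the density of $(J-J^\top)/2$ with respect to $\bar J=(J+J^\top)/2$. Then (1) holds with*

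$$\eta^2=H^2\operatorname*{ess\,sup}\mathbb E_{\bar J}[\tilde a^2\mid U].$$

*Moreover, $\mathbb E_{\bar J}\tilde a^2\le\frac12\mathrm{KL}(J\|J^\top)$. In the randomized example of Section 5.4, $|\tilde a|\le\beta$.*

*Proof.* We have $a_0=\mathbb E_{\bar J}[\tilde a\mid U,U']$ and $a_1=\mathbb E_{\bar J}[h(Z)\tilde a\mid U,U']$. Jensen's inequality gives the first claim. Reversal symmetry gives

$$\mathrm{KL}(J\|J^\top)=\mathbb E_{\bar J}\Big[\tilde a\log\frac{1+\tilde a}{1-\tilde a}\Big]\ge2\,\mathbb E_{\bar J}\tilde a^2.$$

In the randomized example, put $q_z=d\mu/d\mu_z$. Then $\tilde a=\{q_z(u)-q_z(u')\}/\{q_z(u)+q_z(u')\}$, whose modulus is at most $\tanh\beta\le\beta$. ∎

### B.5 A two-point reduction

**Lemma B.2.** *Suppose a system in $\mathcal P(L,\eta)$ has constant propensity and $Y\in\{-1,1\}$. Put $F=\mathbb E[Y\mid Z_{0:L-1}]$. If $|\mathbb E^gF|\ge2\epsilon$, then*

$$R^\star(L,\eta,\epsilon)\ge\frac1{8\,\mathbb EF^2}.$$

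*This holds whether or not the states are recorded.*

*Proof.* Compare the system with the one obtained by negating $Y$. Their target values are $\pm\psi$, where $\psi=\mathbb E^gF$.

First suppose the states are hidden. One trajectory has Hellinger affinity $\mathbb E\sqrt{1-F^2}\ge1-\mathbb EF^2$. If $R\,\mathbb EF^2\le1/8$, the affinity of the samples is at least $7/8$. Their total variation distance is then at most $\sqrt{15}/8<0.49$.

Whenever this distance is at most $1/2$, any estimator $\widehat\Psi$ satisfies

$$\tfrac12\big\{\mathbb E_+(\widehat\Psi-\psi)^2+\mathbb E_-(\widehat\Psi+\psi)^2\big\}\ge\psi^2(1-\mathrm{TV})\ge2\epsilon^2.$$

So error $\epsilon$ is unattainable with this $R$.

For recorded states, draw independent keys $I_s$ uniformly from $\{1,\dots,M\}$. Fix a Borel injection $\iota$ of the state space into $[0,1)$ and a table $t\in[0,1)^M$. Use the new state

$$\big(I_s,\ \iota(U_s)+t_{I_s}\bmod1\big).$$

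For fixed $t$, this is a one-to-one recoding of $(I_s,U_s)$. It preserves Assumptions 1–2, the constants $B$ and $\eta$, and the target value.

Now give $t$ the uniform prior under both signs. If the $R(L+1)$ keys are distinct, the second coordinates are independent uniforms, independent of all treatments and outcomes. For large $M$, a repeated key has probability below $0.01$. The two mixture laws are then within total variation $1/2$, and the same argument applies to the Bayes risk. ∎

### B.6 The cost of accuracy in reversible systems

**Lemma B.3.** *For each $\rho_0\in(0,\rho)$ there are $p\in(0,1)$ and $L_0$, depending only on $\Lambda$ and $\rho_0$, with the following property. If $L\ge L_0$, $k\ge2$ is even, and*

$$\rho_0^k\ge4(\Lambda+1)\sqrt{4k+2}\;\epsilon,\tag{11}$$

*then $R^\star(L,0,\epsilon)\ge\frac18(2p^2L/k)^k$.*

*Proof.* By partial fractions,

$$f_k(x):=\frac{(x-1)^k}{(x+1)^{k+1}}=\int_0^\infty e^{-vx}\ell(v)\,dv\qquad(\operatorname{Re}x\ge0),$$

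where $\ell$ is a real polynomial times $e^{-v}$. On the imaginary axis, $|f_k(x)|=|1+x|^{-1}$ and $|f_k'(x)|\le(2k+1)|1+x|^{-1}$. Plancherel's identity gives

$$\int\ell^2\,dv=\tfrac12,\qquad \int v^2\ell^2\,dv\le\tfrac12(2k+1)^2.$$

Split $\int|\ell|$ at $v=2k+1$ and apply Cauchy–Schwarz to each piece. This yields $\|\ell\|_1\le A:=\sqrt{4k+2}$.

**The system.** Treatments are independent Bernoulli($p$). The state is $(v,\xi)$. The type $v$ is constant in time and has density $|\ell|/\|\ell\|_1$. The spin $\xi\in\{-1,1\}$ starts at $1$.

Under treatment 0, nothing changes. Under treatment 1, the spin is kept with probability $e^{-v/(pL)}$ and is otherwise redrawn uniformly. Let $\mu$ have the same type law and a uniform spin. Both kernels are reversible for $\mu$, so $\eta=0$. Also $B=\sqrt2$.

Give $Y\in\{-1,1\}$ the conditional mean $(\|\ell\|_1/A)\operatorname{sign}(\ell(v))\,\xi$. With $X=S/(pL)$, we obtain $F=f_k(X)/A$.

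**The natural law.** Since $|f_k(X)|\le|X-1|^k$, inequality (6) gives

$$\mathbb EF^2\le\Big(\frac{k}{2p^2L}\Big)^k.$$

**The target law.** Put $x_0=(1+\rho_0)/(1-\rho_0)$, so $1<x_0<\Lambda$. Under $g$, the mean of $X$ is $\Lambda/(1-p+\Lambda p)$. Choose $p$ small enough that this lies in $(x_0,\Lambda)$.

By Chebyshev's inequality, $X\in[x_0,\Lambda]$ with probability at least $1/2$ once $L\ge L_0$. On that event $f_k(X)\ge\rho_0^k/(\Lambda+1)$. Since $k$ is even, $f_k(X)\ge0$ always. Hence (11) gives $\mathbb E^gF\ge2\epsilon$, and Lemma B.2 applies. ∎

### B.7 The cost of irreversibility

**Lemma B.4.** *If $n=\lfloor\rho^2\eta^2L/(2e\pi^2)\rfloor\ge1$ and $\epsilon\le1/32$, then $R^\star(L,\eta,\epsilon)\ge4(e/\eta^2)^n$.*

*Proof.* We construct a smooth periodic function with a high-order zero, and realize it as the response of a noisy rotation.

**The function.** Let $\phi(t)=(2t-1)_+$ and define

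$$G(x)=\sum_{j=0}^n\phi(j/n)\binom nj t^j(1-t)^{n-j},\qquad t=\sin^2(x/2).$$

For real $x$ we have $0\le G\le1$ and

$$-\cos x\le G(x)\le|x|^n.\tag{12}$$

The left inequality is Jensen's inequality together with $\phi(t)\ge2t-1$. The right inequality follows from $G\le\Pr\{\mathrm{Bin}(n,t)>n/2\}\le2^nt^{n/2}$.

Write $G(x)=\sum_{j=0}^n\gamma_j\cos jx$. At the complex point $x+iv$ we have $|t|+|1-t|=\cosh v$ and $|dt/dx|\le\frac12\cosh v$. The $t$-derivative of the Bernstein polynomial is a Bernstein polynomial of degree $n-1$ with coefficients bounded by 2. Hence

$$|G'(x+iv)|\le\cosh^nv\le e^{nv^2/2}.$$

Parseval's identity gives

$$\frac14\sum_{j\ge1}j^2\gamma_j^2\,(e^{2jv}+e^{-2jv})\le e^{nv^2}.$$

Average over $v\sim N(0,1/(4n))$ to obtain $\sum_{j\ge1}j^2\gamma_j^2e^{j^2/(2n)}\le2\sqrt2$. Cauchy–Schwarz and $|\gamma_0|\le1$ now give

$$\sum_{j\ge0}|\gamma_j|e^{j^2/(4n)}\le4.\tag{13}$$

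**The system.** Treatments are independent fair bits. Put

$$\omega=\frac{\pi}{\rho L},\qquad \sigma=\frac\omega\eta,\qquad c_j=\gamma_je^{j^2\sigma^2L/2}.$$

The choice of $n$ gives $\sigma^2L/2\le1/(4n)$, so $\|c\|_1\le4$ by (13).

The state is $(j,\vartheta)$. The type $j$ is constant in time and has probabilities $|c_j|/\|c\|_1$. The angle evolves by

$$\vartheta_{s+1}=\vartheta_s+\omega(2Z_s-1)+\sigma N_s\pmod{2\pi},$$

with independent standard normal $N_s$. Let $\mu$ have the same type law and a uniform angle. Relative to $\mu$, the initial density is $1+\cos j\vartheta$ for $j\ge1$ and $1$ for $j=0$. Thus $B\le2$.

Time reversal negates the mean increment. Reduction modulo $2\pi$ cannot increase divergence, so $\mathrm{KL}(J\|J^\top)\le2\omega^2/\sigma^2=2\eta^2$. The density $\tilde a$ depends only on the treatment and the increment, whose law under $\bar J$ does not depend on the state. Lemma B.1 therefore verifies (1).

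Give $Y\in\{-1,1\}$ the conditional mean

$$y(j,\vartheta)=\frac{\|c\|_1}4\operatorname{sign}(c_j)\cos j\vartheta\quad(j\ge1),\qquad y(0,\vartheta)=\frac{\|c\|_1}8\operatorname{sign}(c_0).$$

Let $X=\omega(2S-L)$. For $j\ge1$,

$$\mathbb E[\cos j\vartheta_L\mid j,Z_{0:L-1}]=\tfrac12e^{-j^2\sigma^2L/2}\cos jX.$$

It follows that $F=G(X)/8$.

**The two laws.** Under the natural law, (12) and (6) give

$$\mathbb EF^2\le\frac1{32}(2\omega^2nL)^n\le\frac1{32}\Big(\frac{\eta^2}e\Big)^n.$$

Under $g$, the mean of $X$ is $\omega L\rho=\pi$. Its variance is at most $\omega^2L=\pi^2/(\rho^2L)$, which is at most 1 because $n\ge1$. By (12),

$$\mathbb E^gF\ge\tfrac18\,\mathbb E^g\cos(X-\pi)\ge\tfrac1{16}\ge2\epsilon.$$

Lemma B.2 completes the proof. ∎

### B.8 The minimax theorems

*Proof of Theorem 5.1.* Constants depend only on $\Lambda$. Put $\lambda=\log(1/\epsilon)$, $\Sigma=\eta^2L$, and $\varphi(x)=x\log(e+L/x)$. The function $\varphi$ is increasing and $\varphi(x)/x$ is decreasing.

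**Upper bound.** Take $r=\sqrt\rho$. If $10\eta\le1-r$, the bias in (5) is at most $\epsilon/2$ for $k=\lceil C_1k_\star\rceil$, with $C_1\ge1$ sufficiently large. Then $R=\lceil4V_k/\epsilon^2\rceil$ suffices, and $\log R\le C\varphi(k_\star)$.

If $10\eta>1-r$, then $L\le C_2k_\star$. The unbiased estimator $\mathbb P_R[YW(\rho)]$ has variance at most $\Lambda^L/R$. Hence $\log R^\star\le Ck_\star\le C\varphi(k_\star)$.

**Lower bound.** Since $\varphi(k_\star)\le2\varphi(\max\{\Sigma,\lambda\})$, it suffices to treat three cases. Throughout, $\epsilon_0$ is sufficiently small.

*Case 1: $\Sigma>\lambda$.* Then $\Sigma>\log(1/\epsilon_0)$ is large, so the integer $n$ of Lemma B.4 satisfies $n\ge\max(1,c\Sigma)$. Also $\log(e/\eta^2)\ge\frac12\log(e+L/\Sigma)$. That lemma gives $\log R^\star\ge c\varphi(\Sigma)$.

*Case 2: $\Sigma\le\lambda\le c_1L$, with $c_1$ a small constant.* Apply Lemma B.3 with $\rho_0=\rho/2$ and the largest even $k$ satisfying (11). Then $k\asymp\lambda$. For small $c_1$, we have $L\ge L_0$ and $\log(2p^2L/k)\ge\frac12\log(e+L/\lambda)$. Since $\mathcal P(L,0)\subseteq\mathcal P(L,\eta)$, we obtain $\log R^\star\ge c\varphi(\lambda)$.

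*Case 3: $\Sigma\le\lambda$ and $\lambda>c_1L$.* Here $\varphi(\lambda)\le C\lambda$. A one-state system with $F\equiv2\epsilon$ gives $R^\star\ge1/(32\epsilon^2)$ by Lemma B.2. Hence $\log R^\star\ge c\varphi(\lambda)$.

**The polynomial criterion.** If $\eta_L^2L$ is bounded, then $\varphi(k_\star)=O(\log L)$. Otherwise, for every $D$ there are infinitely many $L$ with $\varphi(k_\star)\ge D\log(L/D)$, which rules out a polynomial bound. ∎

*Proof of Theorem 5.2.* Fix $r\in(\rho,1)$. For large $L$, we have $10\sqrt{\Sigma/L}\le1-r$, and $M_r$ does not depend on $L$. The bias in (5) is at most $\epsilon/2$ for an integer

$$k=\frac{\log(1/\epsilon)}{\log(r/\rho)}+O(1),$$

where the last term depends only on $r$, $\Lambda$, and $\Sigma$. Since $V_k=O(L^k)$ for fixed $k$, we get $\overline\gamma(\epsilon)\le k$.

Fix $\rho_0\in(0,\rho)$. Lemma B.3 gives $\underline\gamma(\epsilon)\ge k'$, where $k'$ is the largest even integer satisfying (11). As $\epsilon\to0$, we have $k'\sim\log(1/\epsilon)/\log(1/\rho_0)$.

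Divide both bounds by $\log(1/\epsilon)$ and let $\epsilon\to0$. Then let $r\uparrow1$ and $\rho_0\uparrow\rho$. Both converge to $1/\log(1/\rho)$. ∎
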